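# Lower and Upper Bounds for Inexact Subgradient Methods on Pseudomonotone Generalized Mixed Equilibrium Problems with an Affine Monotone Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized mixed equilibrium problem with bifunction $\langle Ax,y-x\rangle$, where $A$ is pseudomonotone, $L$-Lipschitz and bounded by one. The monotone term is $x+Kx+b$, with $K$ skew and $\|K\|\le\kappa$. No common solution of the two parts is assumed. Let $p=\pi/\operatorname{arccot}\kappa$. If the values of $A$ carry errors, however small, every randomized method needs $L^{p-o(1)}$ values to reach accuracy $1/L$ in the worst case, in dimension polynomial in $L$. With polynomially small errors, a deterministic method needs only $L^{p+9+o(1)}$ values in any Hilbert space. Both bounds also hold for quasimonotone $A$ with exact values. Thus the skew part of the monotone term determines the exponent up to an absolute additive constant, and no exponent works for all $\kappa$.

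*Key words and phrases.* Pseudomonotone, generalized mixed equilibrium problem, diagonal subgradient, oracle complexity.

2020 *Mathematics Subject Classification.* Primary: 47J20. Secondary: 65K15, 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A mapping $A:C\to H$ is called

(i) monotone, if $\langle Ay-Ax,y-x\rangle\ge0$ for all $x,y\in C$;

(ii) pseudomonotone, if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(iii) quasimonotone, if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

Each property implies the next. Let $f$ be a bifunction on $C$, let $B$ be monotone, and let $\phi:C\to\mathbb R$ be convex and lower semicontinuous. The Generalized Mixed Equilibrium Problem (GMEP) asks for $x\in C$ with
$$f(x,y)+\langle Bx,y-x\rangle+\phi(y)-\phi(x)\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Oyewole and Mewomo [12] considered a split problem with two differently treated bifunctions. A pseudomonotone one is accessed through $\epsilon$-diagonal subgradients, as in [13]. A monotone one carries the terms $B$ and $\phi$ and is accessed through a resolvent. The two parts are assumed to have a common solution. We ask how far this separation can be removed: what does (1.1) cost when $B$ and $\phi$ are attached to the pseudomonotone, inexactly known bifunction?

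The sum need not be pseudomonotone. Existing guarantees for such problems use other assumptions, such as pseudomonotonicity of the sum [6], a Minty solution [3], semimonotonicity [1, 8], or monotonicity of pairs [11]. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [10] concerns arbitrary Lipschitz maps, and does not apply directly to this structured class.

We take $f(x,y)=\langle Ax,y-x\rangle$ and assume:

(A1) $A$ is quasimonotone and $L$-Lipschitz, $L\ge1$, and $\|Ax\|\le1$ on $C$;

(A2) $Bx=x+Kx+b$, where $K$ is linear, $K^*=-K$ and $\|K\|\le\kappa$.

Every continuous, affine, strongly monotone $B$ has the form (A2) once its symmetric part is used as the inner product. A point $x\in C$ is an *$\varepsilon$-solution* if the left side of (1.1) is at least $-\varepsilon\|y-x\|$ for all $y\in C$.

A method knows $C,B,\phi$ and the constants. It learns about $A$ from a *$\delta$-oracle*, which answers a query $x\in C$ with a vector $g$ satisfying $\|g-Ax\|\le\delta$. Only oracle calls are counted. Put
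$$p=p(\kappa)=\frac{\pi}{\operatorname{arccot}\kappa}.$$
Then $p(0)=2$, $p(1)=4$, and $p(\kappa)-\pi\kappa\to0$ as $\kappa\to\infty$. For fixed $\kappa$ we prove the following.

- For every $\delta>0$, finding a $(1/L)$-solution can require $L^{p-o(1)}$ calls, even if $A$ is pseudomonotone and $\phi=0$ (Theorem 4.5). For quasimonotone $A$ this holds with $\delta=0$ too.
- If $\delta$ is polynomially small in $\varepsilon/L$, then $O(L^{p+5}\varepsilon^{-4}\log^3(2L/\varepsilon))$ calls suffice (Theorem 3.5).

We know of no published bounds of this kind. For comparison, with monotone $A$ and $\operatorname{diam}C\le1$, the cost is at most linear in $L$ up to logarithms, for every $\kappa$ (Lemma 2.1).

Both results come from one sharp inequality, Theorem 3.2, and its extremal example. For $\kappa=0$ the inequality is the telescoping estimate behind Haugazeau's method (see [4]). The link between a sector angle and a growth exponent is classical for Volterra operators [9], and fractional powers supply our extremal example. We also use arclength continuation [2], a derivative-free version of a criterion in [7], smooth convex interpolation [14], and the hidden path technique of [5, 10]. No result of [12] is used.

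## 2. Preliminaries

Let $T=B+\partial(\phi+\iota_C)$, where $\iota_C$ is the indicator function of $C$. This operator is maximal monotone and 1-strongly monotone. Hence $T^{-1}$ is nonexpansive on $H$, and $J_\gamma=(I+\gamma T)^{-1}$ is firmly nonexpansive [4]. A point $x$ is an $\varepsilon$-solution exactly when $\operatorname{dist}(0,Ax+Tx)\le\varepsilon$.

In Sections 2 and 3 we translate the zero of $T$ to the origin, and implied constants depend only on $\kappa$. For $x,y\in C$ define
$$\psi(x)=\tfrac12\|x\|^2+\langle b,x\rangle+\phi(x)-\phi(0),\qquad q(x,y)=\psi(y)-\psi(x)+\langle Kx,y\rangle .$$
Then $\psi(x)\ge\frac12\|x\|^2$, $q$ is antisymmetric, and
$$\langle Bx,y-x\rangle+\phi(y)-\phi(x)=q(x,y)-\tfrac12\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1.** *Let $D\subset C$ be nonempty, closed and convex, with diameter at most one. Let $G:D\to H$ be $M$-Lipschitz, $M\ge1$, with $\langle Gy-Gx,y-x\rangle\ge-\frac12\|y-x\|^2$. Then (1.1), with $(A,C)$ replaced by $(G,D)$, has a unique solution. For $0<\zeta\le1$, a point of $D$ within $\zeta$ of it can be found from $O(M\log^2(2M/\zeta))$ values of $G$ with errors at most $\zeta/20$.*

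*Proof.* Let $\gamma=1/(2M)$ and let $J^D_\gamma$ be the resolvent with $D$ in place of $C$. For $u\in D$, the map $x\mapsto J^D_\gamma(u-\gamma Gx)$ is a $\frac12$-contraction of $D$. Its fixed point $Su$ can be found within $\gamma\zeta/8$ from $O(\log(2M/\zeta))$ inexact values.

The map $S$ is the resolvent of a $\frac12$-strongly monotone operator. So it contracts by the factor $(1+\gamma/2)^{-1}$, and its fixed point is the solution. Iterate it $O(M\log(2/\zeta))$ times. The accumulated error is less than $\zeta/2$. □

**Lemma 2.2.** *Assume (A1). Let $\bar x,z\in C$ and $\sigma>0$ satisfy $|\langle A\bar x,z-\bar x\rangle|\ge\sigma\|z-\bar x\|$. Let $0<100r\le\min\{\|z-\bar x\|,\sigma/L\}$. Then all $x,y\in C$ within distance $r$ of $\bar x$ satisfy*
$$\langle Ay-Ax,y-x\rangle\ge-\frac{100L}{\sigma}\,|\langle Ax,y-x\rangle|\,\|y-x\|.$$

*Proof.* Write $d=y-x$, $v=\langle Ax,d\rangle$ and $\ell=\|z-\bar x\|$. It suffices to prove the lower bound $-24L\theta\|d\|$ for every $\theta>4|v|/\sigma$. This is immediate if $\theta\ge\|d\|$, so let $\theta<\|d\|\le2r$.

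Label $\bar x,z$ as $z_1,z_2$ so that $\langle A\bar x,z_2-z_1\rangle$ is positive if $v\le0$ and negative if $v>0$. For $0\le\lambda\le\theta/\ell$ put $x_\lambda=(1-\lambda)x+\lambda z_1$ and $y_\lambda=(1-\lambda)y+\lambda z_2$. These points lie in $C$, within $2\theta$ of $x$ and $y$ respectively. Consider
$$k(\lambda)=\langle Ax_\lambda,y_\lambda-x_\lambda\rangle=(1-\lambda)\langle Ax_\lambda,d\rangle+\lambda\langle Ax_\lambda,z_2-z_1\rangle .$$
At $\lambda=\theta/\ell$ the first term has modulus at most $|v|+4Lr\theta<\sigma\theta/2$. The second has the sign of $\langle A\bar x,z_2-z_1\rangle$ and modulus at least $(\sigma-5Lr)\theta>\sigma\theta/2$. Hence $k$ is positive at exactly one endpoint.

Some zero $\lambda$ of $k$ is therefore a limit of points where $k>0$. Quasimonotonicity and continuity give $\langle Ay_\lambda-Ax_\lambda,y_\lambda-x_\lambda\rangle\ge0$ there. Replacing $x_\lambda,y_\lambda$ by $x,y$ changes this expression by at most $4L\theta\|d\|+4L\theta\cdot5\|d\|$. □

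## 3. Main Results

Assume (A1) and (A2). We shall follow the solutions of $0\in tAx+Tx$ until $t$ is close to one; the parameter $t$ need not increase along the way. Let $\Sigma$ be the set of solution pairs $(x,t)$ with $0<t\le3$. By (2.1), these pairs are characterized by
$$t\langle Ax,y-x\rangle+q(x,y)\ge\tfrac12\|x-y\|^2\quad\text{for all }y\in C.\tag{3.1}$$
Call a finite sequence $(x_i)$ in $C$ a *chain* if $q(x_i,x_j)\ge\frac12\|x_i-x_j\|^2$ whenever $i<j$.

**Lemma 3.1.**

(a) *If $(x,t),(y,t')\in\Sigma$, then $\frac12\|x-y\|^2\le|q(x,y)|\le3\|x-y\|$. In particular, $\psi$ is continuous on the projection of $\Sigma$ to $C$.*

(b) *If $(x,t)\in\Sigma$ and $t\le1$, then $\max\{\psi(x),\|x\|^2\}\le-\langle Ax,x\rangle\le\|x\|\le1$.*

(c) *In a chain, $\psi(x_i)\le(1+\kappa^2)\psi(x_j)$ for $i<j$.*

*Proof.* (a) At least one of $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ is nonpositive, and both are at most $\|x-y\|$. Apply (3.1) at both points.

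(b) Take $y=0$ in (3.1).

(c) Use $\langle Kx_i,x_j\rangle\le\kappa\|x_i-x_j\|\|x_j\|\le\frac12\|x_i-x_j\|^2+\kappa^2\psi(x_j)$. □

**Theorem 3.2.** *If $x_1,\dots,x_N$ is a chain and $\psi(x_i)\le E$ for all $i$, then*
$$\sum_{i<N}q(x_i,x_{i+1})=O\big(EN^{1-2/p}\big).$$

*Proof.* Let $\omega=\arctan\kappa$ and $\alpha=2/p=1-2\omega/\pi$. Put $x(s)=x_i$ on $[i-1,i)$ and $x(s)=0$ outside $[0,N)$. Define
$$R(u)=\int\langle x(s),x(s+u)\rangle\,ds,\qquad D(u)=R(0)-R(u)=\tfrac12\int\|x(s+u)-x(s)\|^2ds,$$
$$Q(u)=\int\langle Kx(s),x(s+u)\rangle\,ds=\int q(x(s),x(s+u))\,ds .$$
For $u>0$, the inequality $q(x(s),x(s+u))\ge\frac12\|x(s+u)-x(s)\|^2$ can fail only if $0\le s<N\le s+u$, and then by at most $2E$. Thus
$$\Delta(u):=Q(u)-D(u)+2E\min\{u,N\}\ge0.$$

Define real functions $U,V$ by
$$U(u)-iV(u)=(1+iu)^{-1-\alpha}=\int_0^\infty e^{-iu\xi}\mu(\xi)\,d\xi,\qquad \mu(\xi)=\frac{\xi^\alpha e^{-\xi}}{\Gamma(1+\alpha)} .$$
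Since $\mu(0)=0$, Fourier inversion gives $\int_0^\infty U=0$. For $u>0$ the argument of $U+iV$ is $(1+\alpha)\arctan u$, which lies in $(0,\pi-\omega)$. Hence $V>0$ and $V+\kappa U>0$.

For fixed $\xi$, let $c=\int x(s)\cos(s\xi)\,ds$ and $e=\int x(s)\sin(s\xi)\,ds$. Then
$$\int_{\mathbb R}Q(u)\sin(u\xi)\,du=2\langle Kc,e\rangle\le\kappa(\|c\|^2+\|e\|^2)=\kappa\int_{\mathbb R}R(u)\cos(u\xi)\,du .$$
Integrate against $\mu$. Since $Q$ is odd and $R$ is even, we get $\int_0^\infty QV\le\kappa\int_0^\infty RU=-\kappa\int_0^\infty DU$. Therefore
$$\int_0^\infty\big[\Delta V+D(V+\kappa U)\big]\,du\le2E\int_0^\infty\min\{u,N\}V(u)\,du=O(EN^{1-\alpha}).\tag{3.2}$$
The last estimate uses $V\le u^{-1-\alpha}$ if $\alpha<1$, and $V=2u/(1+u^2)^2$ if $\alpha=1$.

The integrand on the left is nonnegative. For $0<u<1$,
$$\Delta(u)+D(u)=u\Big(\psi(x_1)+\sum_{i<N}q(x_i,x_{i+1})-\psi(x_N)+2E\Big)\ge u\sum_{i<N}q(x_i,x_{i+1}).$$
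So the left side of (3.2) is at least the required sum times the positive constant $\int_0^1u\min\{V,V+\kappa U\}\,du$. □

Example 4.1 shows that this order is attained. We now state the method.

**Algorithm 3.3. Initialization.** Given $0<\varepsilon\le1$, set
$$r=\frac{10^{-9}\varepsilon^2}{(1+\kappa)L^3},\qquad h=\frac r{10},\qquad \zeta=c_\kappa(\varepsilon/L)^6,$$
where $c_\kappa>0$ is a sufficiently small constant. Assume $\delta\le\zeta/60$. Let $\tilde t_0=t_0=1/(2L)$. Iterate the $\frac12$-contraction $x\mapsto T^{-1}(-t_0Ax)$ from $0$ to obtain $\tilde x_0\in C$ within $\zeta$ of its fixed point $x_0$.

**Step 1.** Obtain the oracle answer $g_n$ at $\tilde x_n$, and compute $\tilde z_n=J_{1/L}(\tilde x_n-g_n/L)$. If $L\|\tilde x_n-\tilde z_n\|\le\varepsilon/3$, return $\tilde z_n$.

**Step 2.** Put
$$\sigma_n=\tfrac1{10}\max\{\varepsilon^2,-\langle g_n,\tilde x_n\rangle\}^{1/2},\qquad c_n=10^5L^2\tilde t_n/\sigma_n^2,$$
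$$\tau_s(x)=\tilde t_n\big(1+s+c_n\langle g_n,x-\tilde x_n\rangle\big),\qquad D_n=\{x\in C:\|x-\tilde x_n\|\le r\}.$$

**Step 3.** Apply Lemma 2.1 to $Gx=\tau_h(x)Ax$ on $D_n$. This gives $\tilde x_{n+1}$ within $\zeta$ of the exact solution $x_{n+1}$.

**Step 4.** Put $\tilde t_{n+1}=\tau_h(\tilde x_{n+1})$, increase $n$ by one and return to Step 1.

For the analysis, write $t_{n+1}=\tau_h(x_{n+1})$, $d_n=x_{n+1}-x_n$ and $q_n=q(x_n,x_{n+1})$.

**Lemma 3.4.** *Until the algorithm stops, it is well defined, $(x_n,t_n)\in\Sigma$, $1/(2L)\le t_n\le1$, and $(x_n)$ is a chain. Moreover,*
$$\|d_n\|^2\le3hq_n,\qquad \log\frac{t_{n+1}}{t_n}\ge\frac h2-O\Big(\frac{L^2q_n}{\psi(x_n)+\varepsilon^2}\Big).\tag{3.3}$$

*Proof.* We use induction, and suppose that the algorithm does not stop at stage $n$. At each stage $c_n\le2\cdot10^7L^2/\varepsilon^2$ and $|\tilde t_n-t_n|=O(L^2\zeta/\varepsilon^2)$. Define $s_0$ by $\tau_{s_0}(x_n)=t_n$. For small $c_\kappa$,
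$$|\tilde t_n/t_n-1|\le h/100,\qquad |s_0|\le h/50,\qquad c_n\|g_n-Ax_n\|\le10^{-3}.\tag{3.4}$$

*A reference point for Lemma 2.2.* Let $z=J_{1/L}(x_n-Ax_n/L)$. The failed stopping test gives $L\|x_n-z\|\ge\varepsilon/4$. Since $x_n=J_{1/L}(x_n-t_nAx_n/L)$, firm nonexpansiveness gives
$$L\|x_n-z\|^2\le(1-t_n)\langle Ax_n,x_n-z\rangle .$$
Thus $t_n\le1-\varepsilon/4$ and $\langle Ax_n,x_n-z\rangle\ge\frac\varepsilon4\|x_n-z\|$. If $\sigma_n=\varepsilon/10$, we use $z$ as the reference point.

The number $a_n=-\langle Ax_n,x_n\rangle$ is within $\varepsilon^2/2$ of $-\langle g_n,\tilde x_n\rangle$. If $\sigma_n>\varepsilon/10$, it follows that $a_n\ge50\sigma_n^2$. Lemma 3.1(b) then gives $\|x_n\|\ge\varepsilon^2/2$ and $a_n\ge\sigma_n\|x_n\|$, and we use the origin instead.

In both cases Lemma 2.2 applies at $x_n$ with slope $\sigma_n$ and radius $2r$. In both cases also
$$\psi(x_n)+\varepsilon^2\le a_n+\varepsilon^2\le250\sigma_n^2.\tag{3.5}$$

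*The local problem.* For $|s|\le h$ we have $\tilde t_n/2\le\tau_s\le2\tilde t_n$ on $D_n$. Let $x,y\in D_n$, $d=y-x$ and $v=\langle Ax,d\rangle$. Since $|\langle g_n,d\rangle-v|\le2Lr\|d\|$,
$$\begin{aligned}\langle\tau_s(y)Ay-\tau_s(x)Ax,d\rangle&=\tau_s(y)\langle Ay-Ax,d\rangle+\tilde t_nc_n\langle g_n,d\rangle v\\&\ge-\frac{200\tilde t_nL}{\sigma_n}|v|\|d\|+\tilde t_nc_nv^2-\tfrac14\|d\|^2\\&\ge\tfrac12\tilde t_nc_nv^2-\tfrac12\|d\|^2 .\end{aligned}$$
So Lemma 2.1 applies to $\tau_sA$, with $M=O(L^2/\varepsilon^2)$. Let $y_s$ be its solution. Then $y_{s_0}=x_n$ and $y_h=x_{n+1}$.

For $s_0\le s<s'\le h$, put $d=y_{s'}-y_s$ and $v=\langle Ay_s,d\rangle$. Adding the two variational inequalities and using the last estimate gives
$$\tfrac12\|d\|^2+\tfrac12\tilde t_nc_nv^2\le-\tilde t_n(s'-s)v.\tag{3.6}$$
Hence $v\le0$, $\|d\|\le3(s'-s)$ and $c_n|v|\le2(s'-s)$. In particular $y_s$ is continuous in $s$, and the ball constraint is inactive. By convexity, $(y_s,\tau_s(y_s))\in\Sigma$.

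*The chain property.* By (3.1) and (3.6), $q(x_n,y_s)\ge0$. Let $i<n$ with $x_i\ne x_n$. Then $q(x_i,x_n)>0\ge q(y_s,x_n)$, so $y_s\ne x_i$. By Lemma 3.1(a), the function $s\mapsto q(x_i,y_s)$ is continuous and never zero. It is positive at $s_0$, hence at $h$. Thus $q(x_i,x_{n+1})\ge0$ for every $i\le n$, and Lemma 3.1(a) gives the chain inequality.

*The estimates.* Let $v_n=\langle Ax_n,d_n\rangle\le0$. By (3.1), $q_n\ge t_n|v_n|$. With (3.6) this proves the first part of (3.3).

Next, $t_{n+1}-t_n=\tilde t_n(h-s_0+c_n\langle g_n,d_n\rangle)$. By (3.4), the ratio $t_{n+1}/t_n$ is within $h/4$ of $1+h-c_n|v_n|$, and hence within $2h$ of one. Therefore $t_{n+1}\le1$ and $\log(t_{n+1}/t_n)\ge h/2-c_n|v_n|$. Now (3.5) gives the second part of (3.3).

Finally, suppose that $t_{n+1}<1/(2L)\le t_n$. Strong monotonicity of $T$ gives
$$\|d_n\|^2\le(t_n-t_{n+1})v_n-t_{n+1}\langle Ax_{n+1}-Ax_n,d_n\rangle\le\tfrac12\|d_n\|^2 .$$
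Then $v_n=0$, so $t_{n+1}>t_n$, a contradiction. □

**Theorem 3.5.** *Assume (A1), (A2), $0<\varepsilon\le1$ and $\delta\le c_\kappa(\varepsilon/L)^6/60$. Then Algorithm 3.3 returns an $\varepsilon$-solution after*
$$O\big(L^{p+5}\varepsilon^{-4}\log^3(2L/\varepsilon)\big)$$
*oracle calls.*

*Proof.* Since $L(\tilde x_n-\tilde z_n)-g_n\in T\tilde z_n$, a returned point has residual at most $2\varepsilon/3+\delta\le\varepsilon$. It remains to count the stages.

Let $m=\lfloor1/(3(1+\kappa)h)\rfloor$. With sums over $k\le n<k+m$, (3.3) gives
$$\sum q_n-q(x_k,x_{k+m})=\sum\langle K(x_n-x_k),d_n\rangle\le\frac\kappa2\Big(\sum\|d_n\|\Big)^2\le\frac12\sum q_n .\tag{3.7}$$

The numbers $E_n=\varepsilon^2+\max_{i\le n}\psi(x_i)$ are nondecreasing and lie in $[\varepsilon^2,2]$. Split the indices into $O(\log(2/\varepsilon))$ intervals, on each of which $E/2<E_n\le E$ for some $E$. On such an interval, Lemma 3.1(c) gives $\psi(x_n)+\varepsilon^2\ge E/(2+2\kappa^2)$.

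Suppose that the interval contains $Nm$ consecutive steps. Every $m$-th point forms a chain. By (3.7) and Theorem 3.2, the sum of $q_n$ over these steps is $O(EN^{1-2/p})$. Summing (3.3) yields
$$\tfrac12Nmh\le\log(2L)+O(L^2N^{1-2/p}).$$
Since $mh\ge1/(6+6\kappa)$, we get $N=O(L^p)$.

There are therefore $O(L^{p+3}\varepsilon^{-2}\log(2/\varepsilon))$ stages. By Lemma 2.1, each costs $O(L^2\varepsilon^{-2}\log^2(2L/\varepsilon))$ calls. □

## 4. Worst-Case Examples

We first construct a long chain. We then build a problem that forces every method to follow it.

**Example 4.1.** Fix $\kappa'\ge0$, and let $\beta=\frac2\pi\arctan\kappa'$ and $\alpha=1-\beta=2/p(\kappa')$. Write $(1-\zeta)^\beta=\sum_{k\ge0}c_k\zeta^k$, with $c_k=0$ for $k<0$. On $X=\mathbb R^N$ consider the bilinear form
$$\mathfrak b(u,v)=\sum_{j,l}c_{j-l}u_jv_l=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\xi})^\beta\,\overline{\hat u(\xi)}\,\hat v(\xi)\,d\xi,\qquad \hat u(\xi)=\sum_ju_je^{ij\xi}.$$
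The real part of $(1-e^{i\xi})^\beta$ is positive almost everywhere. Its imaginary part has modulus at most $\kappa'$ times the real part. Give $X$ the symmetric part of $\mathfrak b$ as its inner product. By the Cauchy–Schwarz inequality, $\mathfrak b(u,v)=\langle u+K'u,v\rangle$ with $K'$ skew and $\|K'\|\le\kappa'$.

For $0\le t\le N$, let $x_t$ consist of $t$ ones followed by zeros. Triangularity gives
$$\langle x_s+K'x_s,x_t-x_s\rangle=0\qquad(s\le t).\tag{4.1}$$
For $t-s=k\ge1$, the number $\|x_t-x_s\|^2$ is the coefficient of $\zeta^{k-1}$ in $(1-\zeta)^{\beta-2}$. Thus
$$\|x_t-x_s\|^2=\frac{\Gamma(k+\alpha)}{\Gamma(1+\alpha)\Gamma(k)}\asymp k^\alpha.\tag{4.2}$$
For $B=I+K'$ and $\phi=0$ this is a chain with $q(x_t,x_{t+1})=\frac12$ and $\max_t\psi(x_t)\asymp N^\alpha$. So Theorem 3.2 is sharp.

**Example 4.2.** If $\kappa>0$, choose $0<\kappa'<\kappa$ and put $\lambda=\kappa/\kappa'-1$. If $\kappa=0$, put $\kappa'=0$ and $\lambda=1$. Use the objects of Example 4.1, and set
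$$\Lambda=N^{\alpha/2},\qquad R=\log N,\qquad Z=\operatorname{conv}\{x_0,\dots,x_N\}.$$
We shall fix a small $\nu>0$ and then take $N$ large. From now on, implied constants depend only on $\kappa$ and $\kappa'$, and not on $\nu$ or $N$.

*The monotone term.* Let
$$B_0z=z+(1+\lambda)K'z+\tfrac\lambda2(I-K')x_N .$$
By (4.1), $\langle(I-K')x_N,x_t\rangle=\|x_t\|^2$. Hence, for $s\le t$,
$$\langle B_0x_s,x_t-x_s\rangle=\tfrac\lambda2\|x_t-x_s\|^2,\qquad\langle B_0x_t,x_t-x_s\rangle=\big(1+\tfrac\lambda2\big)\|x_t-x_s\|^2.\tag{4.3}$$

*An increasing family of convex functions.* Put
$$\eta=\min\Big\{1,\frac{\lambda}{1+(2+\kappa)^2}\Big\},\quad g_s=-B_0x_s-\eta x_s,\quad b_s=-\langle g_s,x_s\rangle+\tfrac\eta2(\|g_s\|^2-\|x_s\|^2).$$
For $z\in X$ define
$$h_j(z)=\tfrac\eta2\|z\|^2+\max_\xi\Big\{\sum_{s\le j}\xi_s(\langle g_s,z\rangle+b_s)-\tfrac\eta2\Big\|\sum_{s\le j}\xi_sg_s\Big\|^2\Big\},$$
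where $\xi$ ranges over the probability vectors on $\{0,\dots,j\}$. The maximum is the conjugate of an $\eta$-strongly convex function. Hence $h_j$ is $\eta$-strongly convex with an $O(1)$-Lipschitz gradient. Clearly $h_j\le h_{j+1}$.

At $z=x_j$, the derivative of the concave expression in braces from vertex $j$ towards vertex $s$ is
$$-\langle B_0x_s,x_j-x_s\rangle+\tfrac\eta2\|x_j-x_s\|^2+\tfrac\eta2\|g_j-g_s\|^2 .$$
This is nonpositive by (4.3). So vertex $j$ is optimal, and
$$h_j(x_j)=0,\qquad\nabla h_j(x_j)=-B_0x_j.\tag{4.4}$$
On $Z$ it follows that $\|\nabla h_j\|=O(\Lambda)$ and $|h_j|=O(\Lambda^2)$. Convexity and (4.3) also give $h_N\ge0$ on $Z$. For real $\tau\in[0,N]$, define $h_\tau$ by linear interpolation in the index.

*Hidden coordinates.* Let $m$ be the largest integer with $\|x_t\|\le R$ for all $t\le m$. Then $m\asymp R^{2/\alpha}$. Put $n=\lfloor N/m\rfloor$. Fix a smooth $\rho:[0,\infty)\to[0,1]$ equal to one on $[0,2]$ and to zero on $[3,\infty)$, and let
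$$\rho_i(z)=\rho(\|z-x_{im}\|/R),\qquad0\le i\le n .$$
Every $x_t$ is within $R$ of some $x_{im}$. By (4.2), there is a positive integer $k_0=O(1)$ such that $\rho_i$ and $\rho_l$ have disjoint supports if $|i-l|>k_0$.

Let $Y$ be the orthogonal sum of $n+1$ copies of $\mathbb R^{N^2}$. In the $i$-th copy choose a standard basis vector $e_i$. These vectors will be the only unknown data. For $u=(z,w)\in X\times Y$ put
$$C=Z\times\{\|w\|\le R\},\qquad Bu=(B_0z,w),\qquad\gamma(z)=\nu R\sum_i\rho_i(z)e_i,$$
$$F_k(u)=h_{k/N^2}(z)+\tfrac12\|w-\gamma(z)\|^2,\qquad0\le k\le N^3 .$$
The map $B$ satisfies (A2). The norms of $\gamma$ and of its first two derivatives are $O(\nu R)$, $O(\nu)$ and $O(\nu/R)$. For small $\nu$, each $F_k$ is therefore $\frac\eta2$-strongly convex on $C$, with an $O(1)$-Lipschitz gradient of norm $O(\Lambda)$. On $C$ we also have $0\le F_{k+1}-F_k\le1$ and $F_{N^3}\ge0$.

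For $k\le l$, the difference $F_l-F_k$ is a nonnegative function of $z$ on all of $X$, with an $O(1)$-Lipschitz gradient. The descent lemma gives
$$\|\nabla F_l-\nabla F_k\|^2=O(F_l-F_k).\tag{4.5}$$

*The operator.* Put $S_k=\sum_{l\le k}e^{F_l}$ and $S_{-1}=0$, and define
$$\mu_k=\min\{S_k,1\}-\min\{S_{k-1},1\},\qquad P=\sum_k\mu_k\nabla F_k .$$
At each point of $C$, $(\mu_k)$ is a probability vector with $\mu_k\le e^{F_k}$. With $[\,\cdot\,]_0^1$ denoting truncation to $[0,1]$, let
$$\chi(u)=\max\Big\{\rho_0(z),\ \max_i\rho_i(z)\Big[\frac{8\langle e_i,w\rangle}{\nu R}-1\Big]_0^1\Big\}.$$
For $0\le\delta\le1$ define
$$A=(2\chi+\delta)P .$$

**Lemma 4.3.** *The mapping $A$ is quasimonotone on $C$, and it is pseudomonotone if $\delta>0$. It has norm $O(\Lambda)$ and Lipschitz constant $O(\Lambda\sqrt R)$.*

*Proof.* The vectors $(\mu_ke^{-F_k})_k$ have the form $(1,\dots,1,c,0,\dots,0)$ with $0\le c\le1$. Any two of them are comparable coordinatewise. Suppose that the vector at $u$ is at most the vector at $u'$. By Jensen's inequality,
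$$1\ge\sum_k\mu_k(u)e^{F_k(u')-F_k(u)}\ge\exp\big(\langle Pu,u'-u\rangle+\tfrac\eta4\|u'-u\|^2\big).$$
Thus, for $u\ne u'$, at least one of $\langle Pu,u'-u\rangle$ and $\langle Pu',u-u'\rangle$ is negative. This proves the first assertion.

Call $\theta$ *active* at $u$ if $S_{\theta-1}(u)\le1\le S_\theta(u)$. For an active index,
$$P=\nabla F_\theta+\sum_{k<\theta}e^{F_k}(\nabla F_k-\nabla F_\theta)\quad\text{at }u.\tag{4.6}$$
If $\theta\ge1$, then $F_\theta(u)\le F_{\theta-1}(u)+1\le1$. By (4.5) and the Cauchy–Schwarz inequality,
$$\sum_{k<\theta}\mu_k\|\nabla F_k-\nabla F_\theta\|=O\Big(\Big[\sum_{k<\theta}\mu_k(1-\log\mu_k)\Big]^{1/2}\Big)=O(\sqrt R).\tag{4.7}$$
Every index active at a point sufficiently near $u$ is also active at $u$. So (4.6) and (4.7) give
$$\limsup_{u'\to u}\frac{\|Pu'-Pu\|}{\|u'-u\|}=O(\Lambda\sqrt R)$$
uniformly in $u$. Since $C$ is convex, this bounds the Lipschitz constant of $P$. Finally, $\|P\|=O(\Lambda)$, and $\chi$ is 1-Lipschitz for large $N$. □

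**Lemma 4.4.** *Let $\nu$ be small and $N$ large. Every $1$-solution $u=(z,w)$ of the problem with data $A,B,C$ and $\phi=0$ satisfies $\langle e_n,w\rangle\ge\nu R/4$.*

*Proof.* Put $a=2\chi(u)+\delta\in[0,3]$ and $u_t=(x_t,0)$. By assumption,
$$\langle aPu+Bu,u'-u\rangle\ge-\|u'-u\|\quad\text{for all }u'\in C.\tag{4.8}$$
Let $\theta$ be active at $u$, and put $j=\lfloor\theta/N^2\rfloor$ and $j'=\lceil\theta/N^2\rceil$.

*The point is near the chain.* If $t\ge j'$, then $h_{j'}(x_t)\le h_t(x_t)=0$. By (4.3) and (4.4), $h_{j'}(x_j)=O(1)$. Hence $F_k(u_t)\le O(\nu^2R^2)$ for $k\le\theta$ and $t\ge j$. Moreover,
$$-\sum\mu_kF_k(u)\le-\sum\mu_k\log\mu_k=O(R).$$
Strong convexity now gives
$$\langle Pu,u_t-u\rangle\le O(\nu^2R^2)-\tfrac\eta4\|u_t-u\|^2\qquad(t\ge j).\tag{4.9}$$

We also have $\langle Bu_j,u-u_j\rangle\ge-1$. For $j\ge1$ this follows from (4.4) and $h_j(z)\le F_\theta(u)\le1$. For $j=0$ the left side is nonnegative by (4.3). Consequently $\langle Bu,u_j-u\rangle\le1-\|u-u_j\|^2$. Taking $u'=u_j$ in (4.8) and using (4.9), we obtain
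$$\|u-u_j\|=O(\nu R).\tag{4.10}$$
For small $\nu$, it follows that $\|w\|<R$ and that $\rho_i(z)=1$ for some $i$.

By (4.4), $\nabla F_\theta(u_j)=-Bu_j+O(\nu R)$. Together with (4.6), (4.7) and (4.10), this yields
$$\|Pu+Bu\|=O(\nu R).\tag{4.11}$$

*The cutoff equals one.* Suppose that $a\le\frac12$. By (4.3), $\langle Bu,u_0-u\rangle\le-\|u-u_0\|^2$. Then (4.8) with $u'=u_0$, together with (4.11), gives $\|u-u_0\|=O(\nu R)$. Hence $\rho_0(z)=1$ and $a\ge2$, a contradiction. So $a>\frac12$.

Since $\|w\|<R$, varying $w$ in (4.8) gives $\|a(w-\gamma(z))+w\|\le1$. Therefore
$$\langle e_i,w\rangle\ge\nu R/3-1\ge\nu R/4\quad\text{whenever }\rho_i(z)=1.\tag{4.12}$$
Thus $\chi(u)=1$ and $a\ge2$.

*The point is near the end.* By (4.11), $aPu+Bu=(a-1)Pu+O(\nu R)$. Take $u'=u_N$ in (4.8) and $t=N$ in (4.9). This gives $\|u-u_N\|=O(\nu R)$. Since $\|x_N-x_{nm}\|\le R$, we have $\rho_n(z)=1$, and (4.12) applies. □

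**Theorem 4.5.** *Let $\kappa\ge0$ and $p_0<p(\kappa)$. For every sufficiently large $L$, there are a compact convex set $C$ of diameter at most one, in dimension polynomial in $L$, and a map $B$ satisfying (A2), with the following property for $\phi=0$.*

*Let $\delta>0$, and let a randomized method make at most $L^{p_0}$ calls. Then there are a pseudomonotone $A$ satisfying (A1) and a $\delta$-oracle for it such that the method returns a $(1/L)$-solution with probability less than $\frac12$. For $\delta=0$, the same holds with a quasimonotone $A$.*

*Proof.* We may assume $\delta\le1$. In Example 4.2 choose $\kappa'$ with $p(\kappa')>p_0$. Choose the vectors $e_i$ independently and uniformly, and let the oracle be $\mathcal O=2\chi P$. Write $\mathcal O_l$ for the same formula with $e_i$ replaced by zero for all $i>l$.

Call $u=(z,w)\in C$ *$l$-blind* if $\langle e_i,w\rangle\le\nu R/8$ for all $i>l$. We claim that $\mathcal O(u)=\mathcal O_{l+k_0}(u)$ at such a point. Indeed, the two cutoffs agree at $u$. If they are nonzero, then $\rho_i(z)>0$ for some $i\le l$. Near $z$, the map $\gamma$ then involves only $e_0,\dots,e_{l+k_0}$, which proves the claim.

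Consider a method making $Q<n/k_0$ calls, and regard its output as query $Q+1$. Run it in a simulation that answers query $k$ with $\mathcal O_{kk_0}$. In this simulation, query $k$ is independent of the vectors $e_i$ with $i>(k-1)k_0$.

A vector of norm at most $R$ has at most $64/\nu^2$ coordinates exceeding $\nu R/8$. So query $k$ fails to be $(k-1)k_0$-blind with probability at most $64/(\nu N)^2$. As $Q\le N$, all queries have this blindness property with probability tending to one. On that event, the claim shows inductively that the real and simulated runs coincide. By Lemma 4.4, the output is then not a $1$-solution. Averaging gives a fixed choice of $(e_i)$ for which the success probability is less than $\frac12$.

It remains to rescale. Take the largest $N$ with $c\Lambda\sqrt R\le L$, where $c$ is a sufficiently large constant. Replace $C$, $A$, $B$ and $\mathcal O$ by
$$C/L,\qquad A(L\,\cdot)/L,\qquad B(L\,\cdot)/L,\qquad \mathcal O(L\,\cdot)/L .$$
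By Lemma 4.3, (A1) holds. Also (A2) holds, the diameter is at most one, and the oracle error is at most $\delta$. The $1$-solutions become the $(1/L)$-solutions. Finally,
$$n/k_0\asymp L^{p(\kappa')}(\log L)^{-3p(\kappa')/2},$$
which exceeds $L^{p_0}$ for large $L$. □

**Corollary 4.6.** *Consider (1.1) with $\phi=0$ and $\operatorname{diam}C\le1$, where $A$ is pseudomonotone, $B$ is affine and monotone, and both are 1-Lipschitz. No method finds $\varepsilon$-solutions on this class, with probability at least $\frac12$, from a dimension-free polynomial number of calls in $1/\varepsilon$. This holds however small the positive oracle tolerance $\delta(\varepsilon)$ is.*

*Proof.* Divide both operators in Theorem 4.5 by $L$. The required accuracy becomes $\varepsilon=L^{-2}$, and the cost exceeds $\varepsilon^{-p_0/2}$. Since $\kappa$ is arbitrary, so is $p_0$. □

**Remark 4.7.** On a set of diameter at most one, an answer of a $\delta$-oracle is a $\delta$-diagonal subgradient of $f$. Theorem 4.5 therefore covers every method that accesses $f$ through $\epsilon_n$-diagonal subgradients with prescribed positive tolerances. Inertial terms, viscosity terms and resolvents of the known monotone part do not affect the bound.

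The lower bound does not cover pseudomonotone mappings with exact values, and the upper bound uses the affine form of $B$. At accuracy $1/L$, the two theorems place the exponent in $[p,p+9]$. Its exact position in this interval remains open.
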